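# Eventual Fairness in Grassroots Federations: A Short Proof for Greedy Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro and Talmon introduced the Greedy Fair Protocol for maintaining assemblies of size $n$ in an evolving federation of overlapping communities. Their main theorem says that every child community always has its share of seats, rounded down, and that once the federation stabilizes, people serve equally often and children receive at least their full shares on average. We give a short, self-contained proof, which also shows that the long-run averages exist. As in their analysis, non-leaf children have more than $n$ people, and a community of fewer than $n$ people shares out only the seats it can fill.

The long-run claims depend on how simultaneous term expirations are ordered, which their rotation rule does not specify. We prove them for every community if the most over-served member is rotated first, and under every order for communities of at least $2n$ people. A qualification is unavoidable: under lexicographic order they fail in a federation of five people with $n=3$.

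## 1 Introduction

A large community can be governed by a small assembly whose members rotate. When the community is a federation of smaller ones, two demands compete. Each child community wants its share of the seats at every moment, and each person wants an equal share of time in office.

Shapiro and Talmon [1] address both with the *Greedy Fair Protocol* (GFP). It reserves for each child its share of seats, rounded down, and gives each vacancy to the least-served eligible person. Their main theorem, "GFP is Eventually Fair", states that representation is persistently fair and that, in a run that stabilizes, participation and representation are fair in the limit.

**The difficulty is that a person who deserves a seat may be unable to take it, because she is already sitting in another one.** Our proof handles this with two facts. First, an outgoing member is a candidate for her own seat, so the least-served group never loses a seat it holds. Second, a person who is always sitting elsewhere when a given seat falls vacant is already serving her share. So if the least-served group serves below its share, it acquires every seat open to it, and there are enough such seats to contradict this.

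The second fact depends on the order in which simultaneous expirations are handled. The rotation rule of [1] names no order, and the surrounding text suggests two. One follows the protocol's principle of correcting the worst imbalance first and removes the most over-served member; we call it *greedy rotation*. The other follows the protocol's tie-breaking convention and uses a fixed ordering of people; we call it *lexicographic rotation*.

**Our contribution.** We keep the assumption of [1] that non-leaf children have at least $n+1$ people, and we cap shares in populations smaller than $n$, as the proofs in [1] implicitly do (Remark 1).

1. We **prove** the whole theorem for greedy rotation, with arbitrary overlaps and an arbitrary history before stabilization. The same proof covers every rotation order in communities of at least $2n$ people (Theorem 7).
2. We **simplify** the argument. The proof in [1] uses induction on the height of the federation, a structural claim about the least-served people, and a case analysis on unreserved seats, and it takes the existence of the limits for granted. Ours treats one community at a time, uses two short lemmas, and derives the limits.
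3. We **refute** the theorem for lexicographic rotation (Proposition 8). We therefore do not prove it for every order, and no such proof exists.

**Paper structure.** Section 2 discusses related work. Sections 3–5 recall the model, the objectives and the protocol. Section 6 contains the proof, Section 7 the counterexample, and Section 8 open questions.

## 2 Related Work

*Federated Assemblies.* Halpern et al. [2] introduced federated assemblies in a static setting, including the splitting of a person's weight among overlapping children. The dynamic model and GFP are from [1], which contains the only earlier argument for the theorem that we know of. Proposition 1, Observation 2 and Corollary 6 below are compact versions of steps in [1], reproved here. Examining the least-served people is also their idea. What is new is Lemma 4 and the way it combines with Lemma 3.

*Longest-Queue-First Scheduling.* Following the worst-off set over a window of length proportional to the elapsed time is a standard method in the fluid analysis of greedy schedulers. See Dimakis and Walrand [3] and, for asynchronous service, Maguluri, Hajek and Srikant [4]. Our limit argument is an elementary adaptation of that method and uses none of their results. Lemma 3 is a counting condition of the kind in Hall's theorem [5].

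*Apportionment and Sortition over Time.* Cembrano et al. [6] bound the cumulative error of greedy online apportionment. Kalaycı and Micha [7] select sequences of panels that are representative over time. Neither model has reserved seats that compete for the same people.

## 3 Grassroots Federations

We recall the model of [1]. Fix an assembly size $n\ge1$ and a term length $\tau>0$.

A *federation graph* is a finite directed acyclic graph of *communities*, with edges from parents to children. Each leaf is a single person. The *population* of a community consists of the people at the leaves below it, so children of the same parent may overlap. **As in [1], every non-leaf child has at least $n+1$ people.**

A *run* starts from the empty graph and consists of events at non-decreasing times tending to infinity. *Structural* events add or remove communities and edges, and a newly created parent starts with a copy of its only child's assembly. *Membership* events add one person to an assembly or remove one. The run *eventually stabilizes* if there are no structural events after some time.

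The *state at time $t$* is the state after all events at that time. We fix a community $f$ and write $P_t$ for its population, $M_t\subseteq P_t$ for its assembly, and $P_{t,v}$ for the population of a child $v$. The state at each time is *valid*, meaning that $|M_t|=\min(n,|P_t|)$.

## 4 Fairness Objectives

### 4.1 Measures of Representation and Participation

Let $d_t(p)$ be the number of children of $f$ that contain $p$. Every person has share $\rho_t:=\min(1,\,n/|P_t|)$. For a child $v$, define

$$
\mathrm{weight}_t(v):=\sum_{p\in P_{t,v}}\frac1{d_t(p)},\qquad
\mathrm{share}_t(v):=\rho_t\cdot\mathrm{weight}_t(v),\qquad
\mathrm{seats}_t(v):=|M_t\cap P_{t,v}|.
$$

The *quota* of $v$ is $\lfloor\mathrm{share}_t(v)\rfloor$. The *service* $x_p(t)$ is the time that $p$ has spent in the assembly of $f$ during $[0,t]$.

After stabilization we drop the subscript $t$ from populations, weights and shares, and put $N:=|P|$.

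**Remark 1.** The child's share is printed in [1] with $n/|P_t|$ in place of $\rho_t$. The two agree unless $|P_t|<n$. In that case the printed formula can ask for the impossible: with $n=2$, the only child of a one-person community would be owed two seats. The proofs in [1] treat small communities as if the share were capped, and we make the cap explicit.

### 4.2 Persistent and Eventual Fairness

**Definition.** A run satisfies, for $f$:

- *Persistently-Fair Representation* (PFR) if $\mathrm{seats}_t(v)\ge\lfloor\mathrm{share}_t(v)\rfloor$ for every time $t$ and every child $v$ at that time.

If the run stabilizes and $f$ persists, the run satisfies:

- *Eventually-Equitable Participation* (EEP) if $x_p(t)/t\to\rho$ for every $p\in P$.
- *Eventually-Fair Representation* (EFR) if, for every final child $v$, the average $\frac1t\int_0^t\mathrm{seats}_s(v)\,ds$ converges to a limit that is at least $\mathrm{share}(v)$.

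## 5 The Greedy Fair Protocol

### 5.1 Protocol Preliminaries

The *ratio* of a person is her service divided by her accumulated share, with $0/0$ read as $0$. Events take no time, so they do not change ratios. In a run that stabilizes,

$$
\mathrm{ratio}_t(p)=\frac{x_p(t)}{\rho t+O(1)}\qquad(p\in P),\tag{1}
$$

where the $O(1)$ term reflects the history of $p$ before stabilization.

Each seat is either *colored* by a child or *uncolored*. A seat colored by $v$ is *open* to the population of $v$, and an uncolored seat is open to the whole population of $f$. A seat is always held by someone to whom it is open.

### 5.2 Protocol Rules

*Removing a member:*

- **R1.** If a child has more colored seats than its quota, remove a holder of maximum ratio from one of them.
- **R2.** Otherwise, if the assembly has more than $n$ members, remove an uncolored holder of maximum ratio.
- **R3.** Otherwise, remove a member whose current term has lasted $\tau$, if there is one.

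*Adding a member:*

- **A1.** If a child has fewer colored seats than its quota and has people outside the assembly, give one of them of minimum ratio a seat of that color.
- **A2.** Otherwise, if the assembly has fewer than $\min(n,|P_t|)$ members, give an uncolored seat to a person of minimum ratio outside the assembly.

Ties in ratio are broken by a fixed ordering of people. Every addition starts a new term, even if the person was just removed. As in the analysis of [1], A1 may briefly overfill the assembly, and R1 or R2 then trims it.

A run is *admissible* if additions take priority over removals and time advances only when no rule applies.

**Definition.** Rotation is *greedy* if R3 always removes a member of maximum ratio among those whose terms have expired. It is *lexicographic* if R3 removes the first such member in the fixed ordering of people.

If no two terms in an assembly expire together, the two notions coincide.

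## 6 Fairness Analysis of GFP

All runs in this section are admissible runs of GFP.

**Proposition 1 (Persistently-Fair Representation).** *Every run satisfies PFR for every community, under any rotation order.*

*Proof.* Suppose that $\mathrm{seats}_t(v)$ is below the quota of $v$. Then so is the number of seats colored by $v$. The quota is at most $|P_{t,v}|$, so someone in $P_{t,v}$ is outside the assembly. Hence A1 applies, although no rule applies in the state at time $t$. ∎

### 6.1 Auxiliary Results

In this subsection the run has stabilized and $N>n$, so $\rho=n/N<1$.

**Observation 2 (Refills).** *After stabilization the assembly consists of $n$ seats of fixed colors, and each child has exactly its quota of colored seats. Each seat is* refilled *at intervals of exactly $\tau$, one seat at a time. A refill removes the holder and installs a* candidate *of minimum ratio, where a candidate is a person to whom the seat is open and who holds no other seat.*

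*Proof.* Consider the state at any time after stabilization. No child is above its quota, since R1 does not apply. No child is below it either: a leaf has quota $0$, and any other child has people outside the assembly, so A1 would apply. The next rule to fire in $f$ is therefore R3. Additions have priority, so the vacancy is filled at once, by A1 if the seat was colored and by A2 otherwise. This restores the color counts, and the argument repeats. ∎

**Lemma 3 (Enough seats).** *For every nonempty $S\subseteq P$, at least $\rho|S|$ seats are open to some member of $S$.*

*Proof.* Every other seat is colored by a child disjoint from $S$. Each person contributes a total weight of one, so these children have total weight at most $N-|S|$. Their quotas sum to at most $\rho(N-|S|)=n-\rho|S|$. ∎

**Lemma 4 (Keeping and gaining seats).** *Assume that rotation is greedy or that $N\ge2n$. Let $I$ be a closed time interval of length $L$ that starts more than $\tau$ after stabilization. Let $S\subseteq P$, and suppose that throughout $I$ everyone in $S$ has a smaller ratio than everyone in $P\setminus S$.*

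*(a) A seat held by a member of $S$ at some moment of $I$ stays with members of $S$ for the rest of $I$.*

*(b) If a seat is open to $p\in S$ but is held outside $S$ at the end of $I$, then $p$ serves for at least $\rho L-(n+3)\tau$ during $I$.*

*Proof.* A refill with a candidate in $S$ is won by a member of $S$. The outgoing holder is always a candidate, which gives (a).

For (b), call the seat $\sigma$. By (a), it is held outside $S$ throughout $I$, so $p$ is not a candidate at any of its refills in $I$. There are at least $L/\tau-1$ such refills, and each occurs during a term of $p$ in another seat. Terms last $\tau$ and the refills are $\tau$ apart, so a term contains at most two of them.

If $N\ge2n$, then $\rho\le\frac12$, so at least $\rho L/\tau-1$ terms of $p$ meet $I$.

Suppose instead that rotation is greedy. A term that contains two refills of $\sigma$ begins at the time of the first, and ahead of it. So $p$'s predecessor was removed before the holder of $\sigma$, although both terms had expired. The predecessor's ratio is therefore at least that holder's, which puts the predecessor outside $S$. Thus such a term moves a seat into $S$, and by (a) this happens at most $n$ times in $I$. Hence at least $L/\tau-1-n$ terms of $p$ meet $I$.

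In both cases at least $\rho L/\tau-1-n$ terms of $p$ meet $I$, and all but at most two of them lie inside $I$. ∎

### 6.2 Eventual Fairness

**Proposition 5 (Eventually-Equitable Participation).** *Suppose that the run eventually stabilizes and $f$ persists. If rotation is greedy or $N\ge2n$, then EEP holds for $f$.*

*Proof.* If $N\le n$, everyone serves permanently after stabilization, so let $N>n$. Since $\sum_{p\in P}x_p(t)=\rho Nt+O(1)$, it suffices to show that

$$
\lambda:=\liminf_{t\to\infty}\ \min_{p\in P}\frac{x_p(t)}{t}\ \ge\ \rho .
$$

Suppose that $\lambda<\rho$. Choose a sequence of times tending to infinity along which each $x_p(t)/t$ converges to some $a_p$, with $\min_p a_p=\lambda$. Let $S:=\{p:a_p=\lambda\}$. From now on, $t$ is a sufficiently late time in this sequence.

Fix $\theta\in(0,1)$ and $p\in S$. We have $x_p(t)=\lambda t+o(t)$, and the definition of $\lambda$ gives $x_p((1-\theta)t)\ge\lambda(1-\theta)t-o(t)$. Hence

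$$
p\text{ serves for at most }\lambda\theta t+o(t)\text{ during }[(1-\theta)t,\,t].\tag{2}
$$

Fix $\delta\in(0,1)$ with $a_q-\delta>\lambda$ for all $q\notin S$. Throughout $[(1-\delta)t,\,t]$, each member of $S$ has service at most $\lambda t+o(t)$, while each $q\notin S$ has service at least $(a_q-\delta)t-o(t)$. By (1), Lemma 4 applies to $S$ on this interval and on its subintervals.

Now fix $\varepsilon\in(0,\delta)$ with $\rho(\delta-\varepsilon)>\lambda\delta$. By (2) with $\theta=\delta$, each member of $S$ serves for less than $\rho(\delta-\varepsilon)t-(n+3)\tau$ during $[(1-\delta)t,\,(1-\varepsilon)t]$. By Lemma 4(b), at time $(1-\varepsilon)t$ the set $S$ holds every seat open to one of its members. These are at least $\rho|S|$ seats by Lemma 3, and $S$ keeps them until time $t$ by Lemma 4(a).

The total service of $S$ during $[(1-\varepsilon)t,\,t]$ is therefore at least $\rho|S|\varepsilon t$. By (2) with $\theta=\varepsilon$, it is at most $\lambda|S|\varepsilon t+o(t)$. This contradicts $\lambda<\rho$. ∎

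**Corollary 6 (Eventually-Fair Representation).** *Under the assumptions of Proposition 5, EFR holds for $f$.*

*Proof.* For a final child $v$ with population $P_v$,

$$
\frac1t\int_0^t\mathrm{seats}_s(v)\,ds=\sum_{p\in P_v}\frac{x_p(t)}t+o(1)\ \longrightarrow\ \rho|P_v|\ \ge\ \rho\cdot\mathrm{weight}(v)=\mathrm{share}(v).\qquad∎
$$

Propositions 1 and 5 and Corollary 6 give the main theorem.

**Theorem 7 (GFP with greedy rotation is eventually fair).** *Consider an admissible run of GFP in which every non-leaf child has at least $n+1$ people, with shares as in Section 4.1. Every community satisfies PFR. If the run eventually stabilizes and rotation is greedy, then every community that persists also satisfies EEP and EFR. For a community whose final population is at least $2n$, the same holds under any rotation order.*

**Remark 2 (Other orders).** Greedy rotation was used only to bound the number of terms that contain two refills of the same seat. If seats that expire together are always refilled in a fixed order of *seats*, there are no such terms, so the theorem holds for that rule too.

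## 7 Lexicographic Rotation

A fixed order of *people* behaves differently, because it can reorder the seats whenever their holders change.

**Proposition 8 (Failure of eventual fairness).** *For $n=3$, there is an admissible, eventually-stabilizing run of GFP with lexicographic rotation in which a community of five people violates both EEP and EFR. The federation is a tree, and its only non-leaf child has $n+1$ people.*

*Proof.* Order the people as $1<2<3<4<5$. At time $0$, create their five leaves. Create $v$ above leaf $2$, and let leaves $3,4,5$ join it. Then create $f$ above leaf $1$, and let $v$ join it. No further structural events occur.

In $f$ we have $\rho=3/5$. The child $v$ has share $12/5$ and the leaf $\{1\}$ has share $3/5$. So two seats are colored by $v$ and one is uncolored.

All ratios are tied at time $0$, so A1 seats persons $2$ and $3$. Person $1$ holds the uncolored seat: if her inherited seat was colored, R1 removes it and A2 reseats her. At later times all accumulated shares are equal, so comparing ratios means comparing service.

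The table lists the first nine terms, with service in units of $\tau$. An entry $p\to q$ means that $p$ is removed and $q$ takes that seat.

| Term | Uncolored seat | Colored seats | Service of $1,\dots,5$ at end of term | Refills at end of term, in order |
|---|---|---|---|---|
| 1 | 1 | 2, 3 | (1, 1, 1, 0, 0) | 1→4, 2→5, 3→2 |
| 2 | 4 | 2, 5 | (1, 2, 1, 1, 1) | 2→3, 4→1, 5→4 |
| 3 | 1 | 3, 4 | (2, 2, 2, 2, 1) | 1→5, 3→2, 4→3 |
| 4 | 5 | 2, 3 | (2, 3, 3, 2, 2) | 2→4, 3→2, 5→1 |
| 5 | 1 | 2, 4 | (3, 4, 3, 3, 2) | 1→5, 2→3, 4→4 |
| 6 | 5 | 3, 4 | (3, 4, 4, 4, 3) | 3→2, 4→3, 5→1 |
| 7 | 1 | 2, 3 | (4, 5, 5, 4, 3) | 1→5, 2→4, 3→2 |
| 8 | 5 | 2, 4 | (4, 6, 5, 5, 4) | 2→3, 4→4, 5→1 |
| 9 | 1 | 3, 4 | (5, 6, 6, 6, 4) | as in term 3 |

Term 9 has the same assembly as term 3, with service increased by $(3,4,4,4,3)$. In rows 3–8, every colored seat is refilled while person $5$ holds the uncolored seat, so only persons $2,3,4$ are compared. Every refill of the uncolored seat in these rows is won by $1$ or $5$.

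Adding a positive multiple of $(3,4,4,4,3)$ preserves comparisons within $\{2,3,4\}$ and within $\{1,5\}$, and it only favors $1$ and $5$ against the others. The assemblies and refills of rows 3–8 therefore repeat forever.

Person $1$ serves three terms in every six, so $x_1(t)/t\to1/2<3/5$. This violates EEP for person $1$ and EFR for the child $\{1\}$. ∎

**Remark 3.** Here $N=2n-1$, so the threshold $2n$ in Theorem 7 cannot be replaced by $2n-1$ in general. The example also shows what the argument in [1] misses. That argument claims that if the set of most under-served people meets a child, it contains the whole child, because greedy selection would otherwise close the gap. In our run this set is $\{1,5\}$, and it meets $v$ only in person $5$. From term 3 on, she is never a candidate when a seat of $v$ is refilled.

## 8 Outlook

Under the size assumption of [1], GFP is eventually fair once its rotation rule removes the most over-served member first, as its other two removal rules already do. Two questions remain:

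- **Convergence rates.** The proof of Proposition 5 uses compactness and gives no rate. Does $|x_p(t)-\rho t|$ stay bounded under greedy rotation?
- **Small children.** The size assumption enters only through Observation 2. Without it, a child may have no one available for a reserved seat, and seat colors may keep changing after stabilization. Does eventual fairness still hold?

## References

[1] E. Shapiro and N. Talmon. Grassroots Federation: Fair Democratic Governance at Scale (full version). arXiv:2505.02208. Abridged version in *Proc. AAMAS*, 2026.

[2] D. Halpern, A. D. Procaccia, E. Shapiro, and N. Talmon. Federated Assemblies. In *Proc. AAAI*, 2025. arXiv:2405.19129.

[3] A. Dimakis and J. Walrand. Sufficient conditions for stability of longest-queue-first scheduling: second-order properties using fluid limits. *Advances in Applied Probability* 38(2):505–521, 2006.

[4] S. T. Maguluri, B. Hajek, and R. Srikant. The stability of longest-queue-first scheduling with variable packet sizes. *IEEE Transactions on Automatic Control* 59(8):2295–2300, 2014.

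[5] P. Hall. On representatives of subsets. *Journal of the London Mathematical Society* 10:26–30, 1935.

[6] J. Cembrano, J. Correa, S. M. Griesbach, and V. Verdugo. Online Proportional Apportionment. arXiv:2510.14752, 2025.

[7] Y. H. Kalaycı and E. Micha. Temporal Panel Selection in Ongoing Citizens' Assemblies. arXiv:2602.16194, 2026.
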